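\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\WSM}{\mathsf{WSM}}
\newcommand{\SSM}{\mathsf{SSM}}
\newcommand{\fptas}{\mathsf{FPTAS}}

\title{The Asymptotic Uniqueness Threshold\\ for Edge Colorings of General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

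\begin{document}
\maketitle

\begin{abstract}
We study correlation decay for random proper $q$-edge-colorings of simple graphs of maximum degree $\Delta$. On trees, weak spatial mixing holds exactly when $q\geq 2\Delta-1$. The known bounds for general graphs, and for strong spatial mixing (SSM) even on trees, require about $3\Delta$ colors. We show that trees are asymptotically the worst case for uniqueness: for every $\eps>0$ and all sufficiently large $\Delta$, if $q\geq(2+\eps)\Delta$ then every graph has exponential weak spatial mixing and a unique Gibbs measure. The constant $2$ is optimal. The decay persists for arbitrary lists of size $q$, and after fixing the colors of up to $\Delta/2$ edges at every vertex. With no restriction on the fixed edges or on $\Delta$, we prove SSM on all graphs for $q\geq 9\Delta/4+7$; for fixed $q,\Delta$ in this range we obtain a deterministic approximate counting algorithm. The proof is an $L^2$ contraction for the gradient of the Glauber semigroup, weighted by a Green function of the graph.
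\end{abstract}

\section{Introduction}

Color the edges of a graph of maximum degree $\Delta$ properly and uniformly at random with $q$ colors. Can the colors of distant edges affect what we see in a fixed finite window? If their effect vanishes with the distance, the model has \emph{weak spatial mixing} ($\WSM$), and the Gibbs measure on an infinite graph is unique. If it still vanishes when some nearby edges are given prescribed colors, the model has \emph{strong spatial mixing} ($\SSM$). Formal definitions appear in Section~\ref{sec:definitions}.

On a tree the answer can be yes with $q=2\Delta-2$ colors. Let every vertex have $\Delta-1$ children, split the palette into two halves, and color one level of edges from the first half. The level above it must then use the second half, and this alternation continues up to the root. We ask whether some other graph can transmit influence with substantially more colors.

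For the hard-core model, Weitz~\cite{Weitz} proved that the regular tree is the worst case, and he turned the decay of correlations into a deterministic approximation scheme ($\fptas$) for the partition function. The hope of a similar theorem for colorings is a main reason for studying $\SSM$ on trees. For vertex colorings of trees of degree $\Delta$, Jonasson~\cite{Jonasson} proved $\WSM$ for $q\geq\Delta+1$. Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EGHSV} proved $\SSM$ for $q\geq1.59\Delta+O(1)$, by combining an $L^2$ contraction with a count of the available colors. Chen, Liu, Mani and Moitra~\cite{CLMM} reached $q\geq\Delta+3$, and D'Ambrosio has announced $q\geq\Delta+1$ (see \cite{Distributed}). These results do not transfer to general graphs: with more than two spins, trees need not be the worst case~\cite{Sly}, and there are obstructions to a reduction in the style of Weitz~\cite{LMP}.

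For edge colorings, the closest earlier work is by Chen, Wang, Zhang and Zhang~\cite{CWZZ}. They showed that $\WSM$ holds on all trees of maximum degree $\Delta$ if and only if $q\geq2\Delta-1$, and that $\SSM$ holds on trees for $q>(3+o(1))\Delta$. On general graphs they proved coupling independence, and hence obtained an $\fptas$, for $q\geq3\Delta$.

Much more is known about the Glauber dynamics. For edge colorings it mixes rapidly when $q\geq(2+o(1))\Delta$~\cite{WZZ}, and even when $q\geq2\Delta+3$~\cite{Haqi}; see \cite{Yang,Boban,DeltaTwo} for recent advances on vertex colorings of general graphs. Optimal mixing yields spatial mixing on lattices~\cite{DSVW}. On a general graph this argument breaks down, since the decay it gives for one boundary edge is overwhelmed by the roughly $\Delta^\ell$ edges at distance $\ell$.

Our main result determines the uniqueness threshold over all graphs, to first order in $\Delta$.

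\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal1}
For every $\eps>0$, all sufficiently large $\Delta$ and all $q\geq(2+\eps)\Delta$, the $q$-edge-colorings of every simple graph of maximum degree $\Delta$ exhibit exponential $\WSM$. The decay continues to hold after fixing the colors of any set of edges that contains at most $\Delta/2$ edges at each vertex.
\end{theorem}

With somewhat more colors, both restrictions disappear.

\begin{theorem}[Informal version of Theorem~\ref{thm:ssm} and Corollary~\ref{cor:fptas}]\label{thm:informal2}
For all $\Delta$ and $q\geq9\Delta/4+7$, the $q$-edge-colorings of every simple graph of maximum degree $\Delta$ exhibit exponential $\SSM$. For fixed $q,\Delta$ in this range there is an $\fptas$ for counting them.
\end{theorem}

The constant $2$ in Theorem~\ref{thm:informal1} is optimal by the example above. Theorem~\ref{thm:informal2} lowers the constant $3$ of \cite{CWZZ} already on trees. We do not prove unrestricted $\SSM$ with $(2+\eps)\Delta$ colors, and we do not expect $9/4$ to be optimal.

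Our proof starts from Haqi's analysis of the Glauber dynamics~\cite{Haqi} and adds two ingredients. The first is that the gradient of the semigroup still contracts under weights that vary as fast as the graph grows. The price is about $\Delta/4$ available colors at each edge, which gives Theorem~\ref{thm:informal2}. The second is that this price can be paid with the \emph{expected} number of available colors instead of the worst-case number, which gives Theorem~\ref{thm:informal1}. Section~\ref{sec:approach} reduces the contraction to three lemmas, Sections~\ref{sec:weighted}--\ref{sec:mean} prove them, and Section~\ref{sec:final} derives the results.

\section{Definitions}\label{sec:definitions}

All graphs are simple, have maximum degree at most $\Delta\geq2$, and are finite unless stated otherwise. Each edge of $G=(V,E)$ has a list of $q$ colors; ordinary $q$-edge-colorings are the case where every list is $[q]$. A \emph{coloring} $\sigma$ gives each edge $e$ a color $\sigma_e$ from its list so that adjacent edges differ. We write $\mu$ for the uniform distribution on colorings.

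An assignment $\eta$ on $\Lambda\subseteq E$ is \emph{extendible} if some coloring agrees with it. For $S\subseteq E$, let $\mu_S^\eta$ be the law of $\sigma_S$ given $\sigma_\Lambda=\eta$, and let $V(S)$ be the set of endpoints of edges in $S$. For $X\subseteq V$, let $\dist(S,X)$ be the distance in $G$ from $V(S)$ to $X$.

\begin{definition}
Let $\eta,\eta'$ be extendible assignments on $\Lambda$. We denote by $X_{\mathrm{dis}}$ the set of endpoints of edges on which they differ, and by $X_{\mathrm{heavy}}$ the set of vertices that meet more than $\Delta/2$ edges of $\Lambda$. Consider the bound
\begin{equation}\label{eq:mixing}
\big\|\mu_S^\eta-\mu_S^{\eta'}\big\|_{\mathrm{TV}}\leq C|S|\exp\big(-\alpha\,\dist(S,X)\big).
\end{equation}
\emph{Exponential $\WSM$} means that, for some $C,\alpha>0$, it holds for all $S,\Lambda,\eta,\eta'$ with $X=V(\Lambda)$. \emph{Exponential $\SSM$} means the same with $X=X_{\mathrm{dis}}$.
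\end{definition}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\Delta_0$ such that, for all $\Delta\geq\Delta_0$ and $q\geq(2+\eps)\Delta$, there are $C,\alpha>0$ with the following property. For every graph of maximum degree at most $\Delta$ with lists of size $q$, and all $S,\Lambda,\eta,\eta'$, the bound \eqref{eq:mixing} holds with $X=X_{\mathrm{dis}}\cup X_{\mathrm{heavy}}$.
\end{theorem}

Since $X_{\mathrm{dis}}\cup X_{\mathrm{heavy}}\subseteq V(\Lambda)$, this includes exponential $\WSM$. By conditioning outside larger and larger balls around $S$, any two Gibbs measures on an infinite graph agree on every finite set $S$. So the Gibbs measure is unique in this range.

\begin{theorem}\label{thm:ssm}
For all $\Delta$ and $q\geq9\Delta/4+7$ there are $C,\alpha>0$ such that, for every graph of maximum degree at most $\Delta$ with lists of size $q$, and all $S,\Lambda,\eta,\eta'$, the bound \eqref{eq:mixing} holds with $X=X_{\mathrm{dis}}$.
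\end{theorem}

\begin{corollary}\label{cor:fptas}
For fixed $\Delta$ and $q\geq9\Delta/4+7$, there is an $\fptas$ for the number of proper $q$-edge-colorings of graphs of maximum degree at most $\Delta$.
\end{corollary}

Suppose that all lists equal $[q]$ and that we observe only a single edge far from $\Lambda$. Then a short argument using the symmetry between colors reaches the exact value $2\Delta-1$ on all graphs; see Proposition~\ref{prop:kempe}. That argument does not control joint laws, so it does not give uniqueness, and it applies neither to general lists nor to nearby fixed edges.

\section{Proof Approach}\label{sec:approach}

Fixing edges shortens the lists of their neighbors, so we allow lists of different sizes. An \emph{instance} $I=(H,L)$ is a graph $H$ with a list $L(e)$ for each edge. It has \emph{slack} $\beta$ if
\[|L(uv)|\geq\deg(u)+\deg(v)-2+\beta\qquad\text{for every edge }uv.\]
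Our instances will always have slack $\beta\geq5$. Let $\Omega$ be the set of colorings of $I$. Expectations, inner products and norms of functions on $\Omega$ refer to the uniform distribution.

A color of $L(e)$ is \emph{available} for $e$ in $\sigma$ if no edge adjacent to $e$ has it. Let $A_e(\sigma)$ be the set of available colors and let $a_e=|A_e|$. This set contains $\sigma_e$, is determined by the colors of the edges adjacent to $e$, and has size at least $\beta$. For $c\in A_e(\sigma)$, let $\sigma^{e,c}$ be $\sigma$ with $e$ recolored to $c$. Put $D_{e,c}f(\sigma)=f(\sigma^{e,c})-f(\sigma)$ if $c\in A_e(\sigma)$, and $D_{e,c}f(\sigma)=0$ otherwise. We view $D_ef=(D_{e,c}f)_c$ as a vector-valued function; inner products of such functions include a sum over colors. Define
\[\Lap_ef=-\sum_cD_{e,c}f,\qquad \En_e(f)=\langle f,\Lap_ef\rangle=\tfrac12\|D_ef\|^2,\qquad \Lap=\sum_e\Lap_e,\qquad \En=\sum_e\En_e.\]
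Each $\Lap_e$ is self-adjoint and positive semidefinite, and $-\Lap$ generates the Glauber dynamics in which every legal recoloring has rate one. This chain is irreducible. Indeed, we can give the edges their target colors one at a time, first moving any conflicting neighbor to another available color.

The following contraction is the heart of both theorems.

\begin{theorem}\label{thm:contraction}
For every $\eps>0$ there are $r$ and $\Delta_0$ such that the following holds. Let $(H,L)$ be an instance with lists of size at most $q$ and slack $\beta=q-2\Delta+2$. Let $g\geq0$ be a function on the vertices such that
\begin{equation}\label{eq:superharmonic}
\sum_{v\sim u}g(v)\leq\Gamma_u\,g(u)\qquad\text{for every }u,
\end{equation}
and put $W_{uv}=g(u)+g(v)+w$. Assume one of the following.
\begin{enumerate}
\item[(a)] $q\geq9\Delta/4+7$, $\Gamma_u=\Delta+1$ and $w=0$.
\item[(b)] $\Delta\geq\Delta_0$, $(2+\eps)\Delta\leq q\leq3\Delta$ and $\Gamma_u=1.01x_u\Delta$, where $x_u\in[\frac12,1]$ and $\deg(u)\leq x_u\Delta$. There is a vertex set $Y$ such that $|L(uv)|\geq(x_u+x_v+\eps)\Delta$ for all edges $uv$ inside $Y$. Finally, $w\geq0$, and $w\geq\Delta(g(u)+g(v))$ for every edge $uv$ with an endpoint within distance $r$ of the complement of $Y$.
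\end{enumerate}
Then, for every $F:\Omega\to\mathbb{R}$ and $t\geq0$,
\[\sum_eW_e\,\En_e\big(\exp(-t\Lap)F\big)\leq\exp(-t)\sum_eW_e\,\En_e(F).\]
\end{theorem}

Since $\Gamma_u$ exceeds the degree of $u$, condition \eqref{eq:superharmonic} allows weights whose \emph{total} mass at distance $\ell$ from $S$ is exponentially small in $\ell$. This is how we will overcome the size of the boundary.

\subsection{The three main lemmas}

The gradient of a function is a family of functions on smaller instances.

\begin{definition}\label{def:derived}
A \emph{move at $e$} is a triple $m=(e,b,c)$ with distinct $b,c\in L(e)$. The \emph{derived instance} $I_m$ is obtained by deleting $e$ and removing $b$ and $c$ from the lists of the adjacent edges. It has slack $\beta-1$. We identify its colorings with $\Omega_m=\{\sigma\in\Omega:\sigma_e=b,\ c\in A_e(\sigma)\}$. Let $p_m=|\Omega_m|/|\Omega|$, and let $f_m$ be the restriction of $D_{e,c}f$ to $\Omega_m$.
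\end{definition}

Operators and inner products applied to $f_m$ are those of $I_m$. For example, $\En_e(f)=\frac12\sum_{m\text{ at }e}p_m\|f_m\|^2$. For $e'\neq e$, put
\[R_{ee'}=\sum_{m\text{ at }e}p_m\,\En_{e'}(f_m).\]
The next identity is of Bochner type (cf.~\cite{BCDP}). Its use for edge colorings, including the spectral gap that follows from it, is due to Haqi~\cite{Haqi}; see also the account in \cite{Yang}. We give the proof for completeness.

\begin{observation}\label{obs:bochner}
For every $f$ and $e$,
\begin{equation}\label{eq:identity}
\langle\Lap_ef,\Lap f\rangle=\frac12\sum_{m\text{ at }e}p_m\langle f_m,a_ef_m\rangle+\frac12\sum_{e'\neq e}R_{ee'}+\sum_{e'\text{ adjacent to }e}\langle D_ef,D_{e'}f\rangle.
\end{equation}
Consequently,
\begin{equation}\label{eq:haqi}
\|\Lap f\|^2\geq\frac12\sum_mp_m\,\En(f_m)+(\beta-4)\En(f)\qquad\text{and}\qquad\En(f)\geq(\beta-4)\Var(f).
\end{equation}
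\end{observation}

\begin{proof}
With the colors outside $e$ fixed, $\Lap_e$ is $a_e$ times the projection that subtracts the mean. So $\|\Lap_ef\|^2$ is the first term of \eqref{eq:identity}.

Let $e'\neq e$, and consider new colors $c,c'$ available in $\sigma$ for $e,e'$. Unless the edges are adjacent and $c=c'$, the two recolorings can be performed together. They then span a square of four colorings, on which $f$ has values $f_{00},f_{10},f_{01},f_{11}$. Put $z=f_{11}-f_{10}-f_{01}+f_{00}$. At each corner take the product of the two increments of $f$ leaving that corner; these four products add up to $z^2$. Since $R_{ee'}=\frac12\Ex\sum_{c,c'}z^2$, the squares contribute $\frac12R_{ee'}$ to $\langle\Lap_ef,\Lap_{e'}f\rangle$. The remaining pairs give the last term of \eqref{eq:identity}.

At each vertex $u$, the sum over ordered pairs of distinct incident edges is
\begin{equation}\label{eq:clique}
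\sum_{e\neq e'}\langle D_ef,D_{e'}f\rangle=\Big\|\sum_{e\ni u}D_ef\Big\|^2-2\sum_{e\ni u}\En_e(f).
\end{equation}
Summing \eqref{eq:identity} over $e$ and using $a_e\geq\beta$ gives the first part of \eqref{eq:haqi}. Thus every nonzero eigenvalue of $\Lap$ is at least $\beta-4$, and irreducibility gives the second part.
\end{proof}

The first main lemma is a weighted form of \eqref{eq:haqi}. It retains half of the terms $R_{ee'}$, through the quantity
\begin{equation}\label{eq:Q}
Q_e(f)=\frac12\sum_{m\text{ at }e}p_m\big\langle f_m,(\tfrac12\Lap+a_e)f_m\big\rangle.
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $I$ have slack $\beta$, and let $g\geq0$ satisfy \eqref{eq:superharmonic} with numbers $\Gamma_u>0$. For $e=uv$ put $g_e=g(u)+g(v)$, $\Gamma_e=\max\{\Gamma_u,\Gamma_v\}$ and
\[\kappa_e=\frac{\Gamma_e}4+3+\frac{\Gamma_e/4+\Delta}{\beta-1}.\]
Then, for every $f$,
\[\sum_eg_e\langle\Lap_ef,\Lap f\rangle\geq\sum_eg_e\big(Q_e(f)-\kappa_e\En_e(f)\big).\]
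\end{lemma}

The bound $a_e\geq\beta$ beats $\kappa_e$ only if $\beta$ is at least about $\Delta/4$. For smaller slack we use the term $\frac12\Lap$ in \eqref{eq:Q}, which penalizes functions that concentrate where $a_e$ is small. For $\phi:\Omega\to\mathbb{R}$, let $\lambda(I,\phi)$ be the least eigenvalue of $\frac12\Lap+\phi$. A \emph{descendant of depth $j$} of $I$ is the result of applying Definition~\ref{def:derived} $j$ times. Its colorings form a subset of $\Omega$, so $\phi$ is defined on them.

\begin{lemma}\label{lem:ground}
Let $\eps,\delta>0$ and $k=\lceil24/\eps\rceil$, and let $\Delta$ be sufficiently large in terms of $\eps,\delta$. Let $I$ have slack $\eps\Delta$ and lists of size at most $3\Delta$. Suppose that $\phi:\Omega\to[0,3\Delta]$ depends on at most $2\Delta$ edges and changes by at most $1$ when one edge is recolored. If $\phi$ has mean at least $M$ on every descendant of depth $0,1,\dots,k$, then $\lambda(I,\phi)\geq M-\delta\Delta$.
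\end{lemma}

The last lemma supplies the means. A color is \emph{missing} at a vertex if no incident edge has it. For distinct vertices $u,v$, adjacent or not, and a set $J$ of colors, let $N_{uv}(J)$ be the number of colors of $J$ that are missing at both $u$ and $v$.

\begin{lemma}\label{lem:mean}
For every $\eps>0$ there is $r$ such that the following holds for all sufficiently large $\Delta$. Let $I$ have slack $\eps\Delta$ and lists of size at most $3\Delta$. Let $Y$ be a vertex set with numbers $x_u\in[\frac12,1]$ such that $\deg(u)\leq x_u\Delta$ for $u\in Y$, and $|L(uv)|\geq(x_u+x_v)\Delta$ for edges inside $Y$. If $u\neq v$ are vertices whose balls of radius $r$ lie in $Y$, and $|J|\geq(x_u+x_v)\Delta$, then
\[\Ex N_{uv}(J)\geq\frac{\max\{x_u,x_v\}\,\Delta}{3.9}.\]
\end{lemma}

What matters here is that $3.9$ is smaller than the $4$ in $\kappa_e$.

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
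For $f=\exp(-t\Lap)F$, the derivative of $\En_e(f)$ in $t$ is $-2\langle\Lap_ef,\Lap f\rangle$. It is therefore enough to prove that, for all $f$,
\begin{equation}\label{eq:goal}
\sum_eW_e\langle\Lap_ef,\Lap f\rangle\geq\frac12\sum_eW_e\,\En_e(f).
\end{equation}
In case (a) we have $\beta\geq\Delta/4+9$ and $\kappa_e\leq(\Delta+1)/4+3+5\leq\beta-\frac12$. Since $Q_e(f)\geq\beta\En_e(f)$, Lemma~\ref{lem:weighted} gives \eqref{eq:goal}.

In case (b), take $r$ from Lemma~\ref{lem:mean} with parameter $\eps/2$, and let $k=\lceil24/\eps\rceil$. For $e=uv$ put $x_e=\max\{x_u,x_v\}$. As $\beta\geq\eps\Delta+2$, we have $\kappa_e=1.01x_e\Delta/4+O_\eps(1)$. Call $e$ \emph{deep} if the balls of radius $r$ around $u$ and $v$ lie in $Y$.

Let $e=uv$ be deep, and let $m$ be a move at $e$. Consider a descendant of $I_m$ of depth at most $k$. Each of its lists has lost at most $2k+2$ colors, and distances have not decreased. For large $\Delta$, it therefore satisfies the hypotheses of Lemma~\ref{lem:mean} with parameter $\eps/2$ and $J=L(e)$. On this descendant $a_e\geq N_{uv}(L(e))-k$, where $N_{uv}$ is computed in the descendant, because the deleted edges other than $e$ block at most $k$ colors. Lemma~\ref{lem:ground} with $\phi=a_e$ and $\delta=10^{-3}$ now gives, for large $\Delta$,
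\[\lambda(I_m,a_e)\geq\frac{x_e\Delta}{3.9}-k-\frac{\Delta}{1000}\geq\kappa_e+\frac12,\]
where we used $\frac12\big(\frac1{3.9}-\frac{1.01}4\big)>0.0019$. Hence $Q_e(f)\geq(\kappa_e+\frac12)\En_e(f)$ for deep edges.

For every other edge, $Q_e(f)\geq0$ and $(\kappa_e+\frac12)g_e\leq\frac12\Delta g_e\leq\frac12w$. So Lemma~\ref{lem:weighted} yields
\[\sum_eg_e\langle\Lap_ef,\Lap f\rangle\geq\frac12\sum_eg_e\,\En_e(f)-\frac w2\,\En(f).\]
By \eqref{eq:haqi}, $w\|\Lap f\|^2\geq w\,\En(f)$. Adding the two inequalities proves \eqref{eq:goal}.
\end{proof}

\section{Gradient analysis with weights: proof of Lemma~\ref{lem:weighted}}\label{sec:weighted}

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Write $D_e$ for $D_ef$. We first split off the part of $D_e$ that does not depend on the current color of $e$. Fix the colors outside $e$ and a color $c\in A_e$. We call the $a_e-1$ colorings with $\sigma_e\in A_e\setminus\{c\}$ an \emph{$(e,c)$-block}. On each such block let $\xi_{e,c}$ be the average of $D_{e,c}f$ over the block. Off these blocks $D_{e,c}f$ vanishes, and we set $\xi_{e,c}=0$. Let $\xi_e=(\xi_{e,c})_c$; it is orthogonal to $D_e-\xi_e$.

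With the colors outside $e$ fixed, write $a=a_e$, let $f_c$ be the value of $f$ when $\sigma_e=c$, and let $\bar f$ be the mean of these $a$ values. Then $\xi_{e,c}=\frac a{a-1}(f_c-\bar f)$ on its block. These $a$ colorings contribute $\frac{a^2}{a-1}\sum_c(f_c-\bar f)^2$ to $|\Omega|\,\|\xi_e\|^2$, and they contribute $a\sum_c(f_c-\bar f)^2$ to $|\Omega|\,\En_e(f)$. Since $\|D_e\|^2=2\En_e(f)$, it follows that
\begin{equation}\label{eq:xi}
\|\xi_e\|^2\leq\frac\beta{\beta-1}\En_e(f),\qquad\|D_e-\xi_e\|^2\leq\En_e(f).
\end{equation}

Next we show that, for $e'$ adjacent to $e$,
\begin{equation}\label{eq:cross}
\big|\langle D_e-\xi_e,D_{e'}\rangle\big|\leq\sqrt{\frac{\En_e(f)R_{ee'}}{\beta-1}}\leq\frac{R_{ee'}}4+\frac{\En_e(f)}{\beta-1}.
\end{equation}
The function $D_{e,c}f-\xi_{e,c}$ has mean zero on each $(e,c)$-block. So we may restrict $D_{e',c}f$ to these blocks and subtract its mean on each of them. Whether $c$ is available for $e'$ does not change within a block. If it is not available, then $D_{e',c}f=0$ there. If it is, the sum of the squared deviations of $D_{e',c}f$ from its mean on the block equals
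\[\frac1{2(a_e-1)}\sum_{\sigma\text{ in the block}}\ \sum_{b\in A_e\setminus\{c,\sigma_e\}}\big(D_{e',c}f(\sigma^{e,b})-D_{e',c}f(\sigma)\big)^2.\]
Each summand is the term $z^2$ from the proof of Observation~\ref{obs:bochner}, for the recolorings of $e$ to $b$ and of $e'$ to $c$. No such term occurs twice. Thus the centered function has squared norm at most $R_{ee'}/(\beta-1)$, and \eqref{eq:cross} follows from \eqref{eq:xi} and the Cauchy--Schwarz inequality.

Now multiply \eqref{eq:identity} by $g_e$, sum over $e$, and group the last terms by the common endpoint $u$ of $e$ and $e'$. Let $T_u$ be the total for $u$. Put $Z=\sum_{e\ni u}D_e$, and for $e=uv$ put $y_e=g(v)$, so that $g_e=g(u)+y_e$. By \eqref{eq:clique} and $\langle\xi_e,D_e\rangle=\|\xi_e\|^2$,
\[T_u=g(u)\|Z\|^2+\Big\langle\sum_ey_e\xi_e,Z\Big\rangle-2g(u)\sum_e\En_e(f)-\sum_ey_e\|\xi_e\|^2+\sum_{e\neq e'}y_e\langle D_e-\xi_e,D_{e'}\rangle,\]
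where all sums are over edges at $u$. If $g(u)>0$, we complete the square and then use Cauchy--Schwarz and \eqref{eq:superharmonic}:
\[g(u)\|Z\|^2+\Big\langle\sum_ey_e\xi_e,Z\Big\rangle\geq-\frac{\|\sum_ey_e\xi_e\|^2}{4g(u)}\geq-\frac{\Gamma_u}4\sum_ey_e\|\xi_e\|^2.\]
If $g(u)=0$, then all $y_e$ vanish and the resulting inequality is trivial. Inserting \eqref{eq:xi} and \eqref{eq:cross}, and adding the contributions of the two endpoints of each edge, we obtain
\[\sum_uT_u\geq-\sum_eg_e\left[\Big(2+\Big(1+\frac{\Gamma_e}4\Big)\frac\beta{\beta-1}+\frac{\Delta-1}{\beta-1}\Big)\En_e(f)+\frac14\sum_{e'\neq e}R_{ee'}\right].\]
The coefficient of $\En_e(f)$ is $\kappa_e$. The first two terms of \eqref{eq:identity} add up to $Q_e(f)+\frac14\sum_{e'\neq e}R_{ee'}$, and the lemma follows.
\end{proof}

\section{From the worst case to the mean: proof of Lemma~\ref{lem:ground}}\label{sec:ground}

A lowest eigenfunction that is nearly constant sees the mean of $\phi$. If it is not nearly constant, its gradient exhibits a derived instance whose least eigenvalue is smaller by an amount of order $\Delta$. The second alternative can occur only boundedly many times.

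\begin{proof}[Proof of Lemma~\ref{lem:ground}]
Put $\gamma=\eps\Delta/2$. For large $\Delta$, every descendant of depth at most $k$ has slack $\gamma+4$. We claim that every descendant $I'$ of depth less than $k$ satisfies
\begin{equation}\label{eq:dichotomy}
\lambda(I',\phi)\geq\min\Big\{M-\delta\Delta,\ \min_m\lambda(I'_m,\phi)+\frac\gamma4\Big\}.
\end{equation}
Work in $I'$. Let $\lambda=\lambda(I',\phi)$, and take $f$ with $(\frac12\Lap+\phi)f=\lambda f$ and $\|f\|=1$.

Suppose first that $\En(f)\leq\delta^2\gamma/9$. Then $\Var(f)\leq\delta^2/9$ by \eqref{eq:haqi}, so
\[\Ex|f^2-1|\leq\|f-1\|\,\|f+1\|=2\sqrt{\Var(f)}\leq2\delta/3.\]
Since $f^2-1$ has mean zero and $|\phi-3\Delta/2|\leq3\Delta/2$, we get $\lambda\geq\Ex[\phi f^2]\geq\Ex\phi-\delta\Delta\geq M-\delta\Delta$.

Suppose now that $\En(f)>\delta^2\gamma/9$. For $c\in A_e(\sigma)$ we have the product rule
\[D_{e,c}(\phi f)(\sigma)=\phi(\sigma)D_{e,c}f(\sigma)+f(\sigma^{e,c})D_{e,c}\phi(\sigma).\]
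From any coloring, at most $6\Delta^2$ recolorings change $\phi$, each by at most $1$. Reversing each recoloring therefore shows that
\[\Ex\sum_e\sum_{c\in A_e}f(\sigma^{e,c})^2\big(D_{e,c}\phi(\sigma)\big)^2\leq6\Delta^2.\]
By Cauchy--Schwarz,
\[\langle\Lap f,\phi f\rangle=\frac12\sum_e\langle D_ef,D_e(\phi f)\rangle\geq\frac12\sum_mp_m\langle f_m,\phi f_m\rangle-\Delta\sqrt{3\En(f)}.\]
Take the inner product of the eigenvalue equation with $\Lap f$ and apply \eqref{eq:haqi}:
\begin{align*}
\lambda\,\En(f)&=\tfrac12\|\Lap f\|^2+\langle\Lap f,\phi f\rangle\\
&\geq\frac12\sum_mp_m\big\langle f_m,(\tfrac12\Lap+\phi)f_m\big\rangle+\frac\gamma2\En(f)-\Delta\sqrt{3\En(f)}\\
&\geq\Big(\min_m\lambda(I'_m,\phi)+\frac\gamma2-\Delta\sqrt{3/\En(f)}\Big)\En(f).
\end{align*}
Here $\Delta\sqrt{3/\En(f)}=O_{\eps,\delta}(\sqrt\Delta)$, which is at most $\gamma/4$ for large $\Delta$. This proves \eqref{eq:dichotomy}.

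At depth $k$ the least eigenvalue is nonnegative. Applying \eqref{eq:dichotomy} $k$ times gives $\lambda(I,\phi)\geq\min\{M-\delta\Delta,\,k\gamma/4\}$. This finishes the proof, because $k\gamma/4\geq3\Delta\geq M$.
\end{proof}

\section{Bounds on the available colors: proof of Lemma~\ref{lem:mean}}\label{sec:mean}

We use a switching argument on one color class, which is a matching. It is a local form of the hidden hard-core model of Yang~\cite{Yang}. The approximate independence between two vertices that it gives is familiar from random matchings~\cite{KK}.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Asymptotic notation refers to $\Delta\to\infty$ with $\eps$ fixed, and is uniform in everything else. Let $Y_j$ be the set of vertices whose ball of radius $j$ lies in $Y$, and define the random variable
\[\rho_u=\sum_{e\ni u}\frac1{a_e-1}.\]
For large $\Delta$ we always have $\rho_u\leq2/\eps$. Let $P(t,j)$ be the statement that each $u\in Y_j$ satisfies $\rho_u\leq1+tx_u$ with probability $1-o(1)$. Then $P(t_0,0)$ holds for $t_0=\max\{3,4/\eps\}$. We will lower $t$ to $2.9$ in boundedly many steps.

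\medskip\noindent\emph{Step 1: from $\rho$ to missing colors.}
Assume $P(t,j)$ with $t\in[2.9,t_0]$. Let $u,v\in Y_j$ be distinct and let $|J|\geq(x_u+x_v)\Delta$. Put $A=1+tx_u$ and $B=1+tx_v$. We show that
\begin{equation}\label{eq:step1}
\Ex N_{uv}(J)\geq\big(h_t(x_u,x_v)-o(1)\big)\Delta,\qquad\text{where }h_t(x_u,x_v)=\frac{x_uB+x_vA}{(1+A)(1+B)}.
\end{equation}
Passing to a subset, we may assume that $n:=|J|\leq2\Delta$. Fix $c\in J$. Let $\pi_{00},\pi_{10},\pi_{01},\pi_{11}$ be the probabilities that $c$ is used at neither vertex, at $u$ only, at $v$ only, and at both. Let $\chi$ be the indicator of the first event. Let $s_u\leq\rho_u$ be the sum of $1/(a_e-1)$ over the edges $e\ni u$, other than $uv$, for which $c$ is available. Define $s_v$ in the same way.

A coloring with $c$ on an edge $e\ni u$, and with $c$ missing at $v$, arises by recoloring $e$ from exactly $a_e-1$ colorings with $\chi=1$. Hence $\pi_{10}=\Ex[\chi s_u]$, and likewise $\pi_{01}=\Ex[\chi s_v]$. A coloring with $c$ on two disjoint edges $e\ni u$ and $e'\ni v$ arises from exactly $(a_e-1)(a_{e'}-1)$ colorings with $\chi=1$. Among the pairs $(e,e')$ in the product $s_us_v$, at most $\Delta$ are not disjoint, and each has weight $O(\Delta^{-2})$. Hence $\pi_{11}\geq\Ex[\chi s_us_v]-o(1)$. Therefore
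\[AB\,\pi_{00}-B\pi_{10}-A\pi_{01}+\pi_{11}\geq\Ex\big[\chi(A-s_u)(B-s_v)\big]-o(1)\geq-o(1),\]
where the last step uses $P(t,j)$ and the boundedness of $s_u,s_v$.

Sum this over $c\in J$. Write $N=\Ex N_{uv}(J)$, and let $n_u\leq x_u\Delta$ and $n_v\leq x_v\Delta$ be the expected numbers of colors of $J$ used at $u$ and at $v$. The sums of $\pi_{10}$, $\pi_{01}$ and $\pi_{11}$ are $n-n_v-N$, $n-n_u-N$ and $n_u+n_v-n+N$. We obtain
\begin{align*}
(1+A)(1+B)N&\geq B(n-n_v)+A(n-n_u)+(n-n_u-n_v)-o(\Delta)\\
&\geq(x_uB+x_vA)\Delta-o(\Delta),
\end{align*}
which is \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: a numerical inequality.}
For $x,y\in[\frac12,1]$ and $t\geq2.9$ we have $x/h_t(x,y)<1+tx$. Indeed, after clearing denominators this reads $y/x+ty+t^2xy-tx>3$. The left side increases with $y$, so it is at least
\[\frac t2+\frac1{2x}+\frac{x(t^2-2t)}2\geq\frac t2+\sqrt{t^2-2t}\geq1.45+\sqrt{2.61}>3.\]
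By compactness there is $s=s(\eps)>0$ such that
\begin{equation}\label{eq:step2}
\frac x{h_t(x,y)}\leq1+(t-2s)x\qquad\text{for all }x,y\in[\tfrac12,1]\text{ and }t\in[2.9,t_0].
\end{equation}

\medskip\noindent\emph{Step 3: from missing colors back to $\rho$.}
Assume $P(t,j)$ with $t\in[2.9,t_0]$, and let $u\in Y_{j+1}$. Each edge $e=uv$ has both endpoints in $Y_j$, and $a_e-1=N_{uv}(L(e))$. Write $h_e=h_t(x_u,x_v)$; this is bounded away from zero. At most $6\Delta^2$ recolorings change $a_e$, each by $1$. So $\En(a_e)\leq3\Delta^2$, and \eqref{eq:haqi} gives $\Var(a_e)=O(\Delta)$. Together with \eqref{eq:step1} and $a_e\geq\eps\Delta$, this implies
\[\Ex\Big(\frac1{a_e-1}-\frac1{h_e\Delta}\Big)_+\leq\frac{\Ex\,(h_e\Delta-a_e+1)_+}{(\eps\Delta-1)h_e\Delta}=o(1/\Delta).\]
By \eqref{eq:step2} and $\deg(u)\leq x_u\Delta$, we have $\sum_{e\ni u}1/(h_e\Delta)\leq1+(t-2s)x_u$. Markov's inequality now gives $\rho_u\leq1+(t-s)x_u$ with probability $1-o(1)$. Thus $P(\max\{t-s,2.9\},j+1)$ holds.

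After $r=\lceil t_0/s\rceil$ repetitions we reach $P(2.9,r)$. Apply \eqref{eq:step1} once more. By \eqref{eq:step2} and the symmetry of $h_t$, we have $h_{2.9}(x_u,x_v)\geq\max\{x_u,x_v\}/(3.9-s)$, and the lemma follows for large $\Delta$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ssm}}\label{sec:final}

We first turn the contraction into a covariance bound. In the setting of Theorem~\ref{thm:contraction}, let $f$ take values in $[0,1]$ and depend only on the edges in $S$, and suppose that $g\geq1$ on $V(S)$. Put $F_t=\exp(-t\Lap)F$. By irreducibility,
\[\Cov(f,F)=\int_0^\infty\sum_{e\in S}\langle\Lap_ef,F_t\rangle\,dt.\]
The integrand is at most $\big(\En(f)\sum_{e\in S}\En_e(F_t)\big)^{1/2}$ in absolute value. Since $\En(f)\leq q|S|/2$ and $W_e\geq1$ on $S$, Theorem~\ref{thm:contraction} gives
\begin{equation}\label{eq:cov}
\Cov(f,F)^2\leq2q|S|\sum_eW_e\,\En_e(F).
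\end{equation}
Deriving spatial decay from a weighted $L^2$ estimate is in the spirit of Combes and Thomas~\cite{CT}. The harmonic sum at the end of the next proof follows an idea from \cite{CLMM}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ssm}]
We use case (a) of Theorem~\ref{thm:contraction} for Theorem~\ref{thm:ssm}, and case (b) for Theorem~\ref{thm:main}. In the latter we may assume $q\leq3\Delta$, since for $\Delta\geq10$ larger $q$ is covered by Theorem~\ref{thm:ssm}. Below, $C$ denotes constants that depend only on $q,\Delta,\eps$.

Let $\ell\leq\dist(S,X)$ be an integer. We bound the left side of \eqref{eq:mixing} by $C|S|\exp(-\alpha\ell)$ for some $\alpha\in(0,1]$. We may assume that $\ell$ is large and that $1\leq|S|\leq\exp(\ell)$, since otherwise the bound is trivial.

\medskip\noindent\emph{The weights.}
Let $G'=(V,E\setminus\Lambda)$, and let $n_u$ be the number of edges of $\Lambda$ at $u$. In case (a) put $\Gamma_u=\Delta+1$, $\theta=\Delta/(\Delta+1)$ and $r=0$. In case (b) put $x_u=\max\{\frac12,1-n_u/\Delta\}$, $\Gamma_u=1.01x_u\Delta$ and $\theta=1/1.01$, and take $r$ from Theorem~\ref{thm:contraction}. In both cases $\Delta/2\leq\Gamma_u\leq2\Delta$ and $\deg_{G'}(u)\leq\theta\Gamma_u$. Define
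\[(Ph)(u)=\frac1{\Gamma_u}\sum_{v\sim u\text{ in }G'}h(v),\qquad g=\sum_{j\geq0}P^j\one_{V(S)}.\]
On nonnegative functions, $P$ multiplies each of $\max_uh(u)$ and $\sum_u\Gamma_uh(u)$ by at most $\theta$. Therefore
\begin{equation}\label{eq:green}
g(u)\leq\frac{\theta^{\dist(S,u)}}{1-\theta},\qquad\sum_{u:\ \dist(S,u)\geq j}g(u)\leq\frac{8|S|\theta^j}{1-\theta}.
\end{equation}
Moreover $g\geq1$ on $V(S)$ and $Pg\leq g$. So \eqref{eq:superharmonic} holds in every subgraph of $G'$, and $g(v)\leq2\Delta g(u)$ for neighbors $u,v$ in $G'$.

\medskip\noindent\emph{The region.}
We work inside a level set of $g$, so that the weights near its boundary are uniformly small. Let $\tau=2\theta^\ell/(1-\theta)\leq1$ and $U=\{u:g(u)\geq\tau\}$. Then $V(S)\subseteq U$ and $U\cap X=\emptyset$. For every $j$, \eqref{eq:green} gives $\tau|U|\leq C|S|\big(\tau(2\Delta)^j+\theta^j\big)$. Choosing the largest $j$ with $(2\Delta)^j\leq\theta^{-\ell/2}$, we get
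\begin{equation}\label{eq:size}
\tau|U|\leq C|S|\exp(-\alpha_0\ell)
\end{equation}
for a constant $\alpha_0>0$.

Let $H=G'[U]$, let $\partial U$ be the set of vertices of $U$ with a $G'$-neighbor outside $U$, and let $Y=U\setminus\partial U$. If an edge $uv$ of $H$ has an endpoint within distance $r$ of $\partial U$ in $H$, then $g(u)+g(v)\leq2(2\Delta)^{r+2}\tau$. Take $w=0$ in case (a) and $w=(2\Delta)^{r+3}\tau$ in case (b). Then $W_e\leq C\tau$ for every edge $e$ of $H$ that meets $\partial U$.

\medskip\noindent\emph{The instances.}
Let $I_0$ be the instance on $H$ obtained by removing from each list the colors of the adjacent edges of $\Lambda$. It is the same for $\eta$ and $\eta'$, because $U$ avoids $X_{\mathrm{dis}}$. For the same reason $\eta$ and $\eta'$ agree on $S\cap\Lambda$. The other edges of $S$ belong to $H$.

Condition on $\eta$ or on $\eta'$, and also on the colors of all other edges outside $H$. The resulting law on $H$ is that of $I_0$ conditioned on a collection of $N\leq\Delta|U|$ events. There is one event ``$c$ is missing at $u$'' for each edge of $G'$ that leaves $U$ at $u$ and has color $c$.

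Conditioning $I_0$ on any part of this collection again gives an instance on $H$. In it, at most $\Delta-\deg_H(u)$ colors are forbidden at each vertex $u$, so it has slack $q-2\Delta+2$. In case (b), $U$ avoids $X_{\mathrm{heavy}}$, so an edge $uv$ inside $Y$ has at least $q-n_u-n_v\geq(x_u+x_v+\eps)\Delta$ colors. Thus Theorem~\ref{thm:contraction} applies to all these instances. In each of them, an event ``$c$ is missing at $u$'' has probability at least $1/(1+\Delta)$. Indeed, recoloring the edge of color $c$ at $u$ maps the complement into the event, and this map is at most $\Delta$-to-one.

\medskip\noindent\emph{Imposing the boundary.}
Let $f$ be the indicator of an event determined by the edges of $S\setminus\Lambda$. Starting from $I_0$, we impose the $N$ events one at a time. Suppose that $j$ events remain, with indicators $\chi_1,\dots,\chi_j$. In the current instance let $F=\sum_i\pm\chi_i$, with signs chosen so that $\Cov(f,F)=\sum_i|\Cov(f,\chi_i)|$. Recoloring an edge changes $F$ by at most $4$, and changes it only if the edge meets $\partial U$. Hence $\sum_eW_e\En_e(F)\leq C\tau|U|$. By \eqref{eq:cov} and \eqref{eq:size},
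\[\sum_{i=1}^j|\Cov(f,\chi_i)|\leq C|S|\exp(-\alpha_0\ell/2).\]
Impose next the event for which $|\Cov(f,\chi_i)|$ is smallest. The mean of $f$ changes by
\[\frac{|\Cov(f,\chi_i)|}{\Ex\chi_i}\leq\frac{C|S|\exp(-\alpha_0\ell/2)}j.\]
We have $\sum_{j\leq N}1/j\leq C\ell$, by \eqref{eq:size} and $|S|\leq\exp(\ell)$. So, for every coloring outside $H$ that occurs under $\eta$ or $\eta'$, the conditional mean of $f$ is within $C\ell|S|\exp(-\alpha_0\ell/2)$ of its mean in $I_0$. Averaging over these colorings proves \eqref{eq:mixing} with $\alpha=\min\{1,\alpha_0/3\}$.
\end{proof}

\subsection{Deterministic counting}

We use the following special case of a theorem of Chen, Feng, Guo, Zhang and Zou~\cite{CFGZZ}. Fix $C$, $D\geq3$ and $q>D$, and consider vertex $q$-colorings on a class of graphs of maximum degree at most $D$. Suppose that, for any two partial assignments on the same set that differ at one vertex, the conditional laws on the unassigned vertices can be coupled with expected Hamming distance at most $C$. Then there is an $\fptas$ for counting the $q$-colorings of graphs in the class.

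\begin{proof}[Proof of Corollary~\ref{cor:fptas}]
We verify this hypothesis for line graphs. Let two partial edge colorings differ only at $uv$. Let $I$ be the instance on the unassigned edges in which we impose the constraints from all assigned edges except $uv$. It has slack $q-2\Delta+2$. Each of the two conditional laws is the law of $I$ conditioned on some color being missing at both $u$ and $v$.

Let $f$ be the indicator of such an event. It depends on a set $S$ of at most $2\Delta$ edges, and recoloring at most two edges shows that $\Ex f\geq(1+\Delta)^{-2}$. Define $g$ on the graph of $I$ as in case (a) above. By \eqref{eq:green}, $\sum_eW_e\leq C$. If $F$ is $1$-Lipschitz for the Hamming distance, then $\En_e(F)\leq q/2$ for all $e$, and \eqref{eq:cov} gives
\[\big|\Ex[F\mid f=1]-\Ex F\big|=\frac{|\Cov(f,F)|}{\Ex f}\leq C.\]
By Kantorovich duality, both conditional laws are within Wasserstein distance $C$ of the law of $I$. They are therefore within $2C$ of each other.
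\end{proof}

\subsection{A single edge with equal lists}

We close with the exact statement mentioned in Section~\ref{sec:definitions}. Its proof uses Kempe chains and is independent of the rest of the paper.

\begin{proposition}\label{prop:kempe}
Let $q\geq2\Delta-1$ and let all lists equal $[q]$. If $\eta$ is extendible on $\Lambda$ and $\dist(\{e\},V(\Lambda))\geq\ell\geq1$, then for every color $b$,
\[\big|\mu(\sigma_e=b\mid\sigma_\Lambda=\eta)-1/q\big|\leq2(1-1/\Delta)^{\ell/2}.\]
\end{proposition}

\begin{proof}
Condition on $\eta$ and fix $c\neq b$. When $\sigma_e\in\{b,c\}$, the component of $e$ among the edges colored $b$ or $c$ is a path or a cycle. If it avoids $\Lambda$, we can exchange the two colors on it. So the probabilities of $\sigma_e=b$ and $\sigma_e=c$ differ by at most the probability that $\sigma_e\in\{b,c\}$ and the component meets $\Lambda$.

Fix an endpoint of $e$ and follow the component in that direction. Let $s_j$ be the probability that $\sigma_e\in\{b,c\}$ and that we find distinct edges $e=e_0,e_1,\dots,e_j$. Let $1\leq j\leq\ell$ and suppose that $e_{j+1}$ exists. Then $e_j\notin\Lambda$, and its neighbors $e_{j-1},e_{j+1}$ have the same color. Thus $e_j$ and its neighbors use at most $2\Delta-2$ colors, and we can recolor $e_j$ with a color other than $b,c$. Afterwards the component ends at $e_{j-1}$ in this direction. The map is at most $(\Delta-1)$-to-one, so
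\[s_{j+1}\leq(\Delta-1)(s_{j-1}-s_j)\leq(\Delta-1)(s_{j-1}-s_{j+1}).\]
Hence $s_{j+1}\leq(1-1/\Delta)s_{j-1}$, and $s_{\ell+1}\leq(1-1/\Delta)^{\ell/2}$. To meet $\Lambda$, the component must contain $e_{\ell+1}$ in one of the two directions. So any two colors have probabilities within $2(1-1/\Delta)^{\ell/2}$ of each other, and averaging over $c$ gives the result.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Boban} M.~Boban, X.~Chen, W.~Feng, H.~Guo, J.~Liu, K.~Liu, X.~Yang, and X.~Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738, 2026.

\bibitem{BCDP} A.-S.~Boudou, P.~Caputo, P.~Dai Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 232, 2006.

\bibitem{CFGZZ} X.~Chen, W.~Feng, H.~Guo, X.~Zhang, and Z.~Zou. Deterministic counting from coupling independence. In \emph{FOCS}, 2025.

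\bibitem{CWZZ} Zejia Chen, Y.~Wang, C.~Zhang, and Z.~Zhang. Decay of correlation for edge colorings when $q>3\Delta$. arXiv:2502.06586, 2025.

\bibitem{CLMM} Zongchen Chen, K.~Liu, N.~Mani, and A.~Moitra. Strong spatial mixing for colorings on trees and its algorithmic applications. In \emph{FOCS}, 2023.

\bibitem{CT} J.-M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.

\bibitem{DSVW} M.~Dyer, A.~Sinclair, E.~Vigoda, and D.~Weitz. Mixing in time and space for lattice spin systems: a combinatorial view. \emph{Random Structures \& Algorithms}, 24, 2004.

\bibitem{EGHSV} C.~Efthymiou, A.~Galanis, T.~P.~Hayes, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Improved strong spatial mixing for colorings on trees. arXiv:1909.07059, 2019.

\bibitem{Haqi} Haqi. Preprint on rapid mixing of the Glauber dynamics for colorings of line graphs, 2026. Cited as described in \cite{Yang}.

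\bibitem{Jonasson} J.~Jonasson. Uniqueness of uniform random colorings of regular trees. \emph{Statist. Probab. Lett.}, 57:243--248, 2002.

\bibitem{KK} J.~Kahn and J.~H.~Kim. Random matchings in regular graphs. \emph{Combinatorica}, 18, 1998.

\bibitem{LMP} K.~Liu, N.~Mani, and F.~Pernice. Counterexamples to a Weitz-style reduction for multispin systems. arXiv:2411.06541, 2024.

\bibitem{Sly} A.~Sly. Uniqueness thresholds on trees versus graphs. \emph{Ann. Appl. Probab.}, 18, 2008.

\bibitem{WZZ} Y.~Wang, C.~Zhang, and Z.~Zhang. Sampling proper colorings on line graphs using $(1+o(1))\Delta$ colors. In \emph{STOC}, 2024.

\bibitem{Weitz} D.~Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.

\bibitem{Yang} X.~Yang. Glauber dynamics for sampling colorings: rapid mixing above $(1+1/\mathrm{e})\Delta$ via hidden hard-core models. arXiv:2611.04699, 2026.

\bibitem{Distributed} Optimal distributed exact sampling of colorings of trees. Preprint, arXiv:2612.40918.

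\bibitem{DeltaTwo} The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. Preprint, arXiv:2612.51126.

\end{thebibliography}

\end{document}
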